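\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{The State Complexity of Approximating Smooth Neural Networks using Finite Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximating Smooth Neural Networks using Finite Automata}
\institute{}
\maketitle

\begin{abstract}
Neural networks with ReLU activations can be captured exactly by B\"uchi automata. Networks with smooth
activations can in general only be approximated, and we determine how many states this takes. Fix a non-affine
network on the unit cube with one output, rational weights, and analytic activations that have asymptotes of
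rational slope, such as sigmoid, tanh, softplus or GELU. Let $r$ be the maximal rank of its Hessian.
Over binary expansions, error $\eps$ takes $\Theta(\eps^{-r(r+1)/(2r+1)})$ states, whether or not the automaton is
deterministic. We then optimise over \emph{all} encodings of $n$-bit numbers by words of equal length for which the
alphabet and an automaton for addition have size polynomial in $n$. The least number of states of a
nondeterministic automaton for the network at $n$-bit precision is then $2^{(r+1)n/3\pm o(n)}$. Thus binary has the
optimal exponent exactly when $r=1$. For every $r$, the optimal exponent is attained by swapping the first and
second thirds of the binary digits.
\end{abstract}

\section{Introduction}

Deep neural networks (DNN) are hard to analyse, and it helps to have a representation of their behaviour on which
many different questions can be decided. S\"alzer, Alsmann, Bruse and Lange~\cite{SABL} proposed finite automata for
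this purpose. They translate a DNN with ReLU activations into a weak B\"uchi automaton that reads the binary
expansions of inputs and outputs synchronously. Robustness, reachability and sufficient reasons then reduce to
emptiness checks. They ask which other networks can be treated in this way, and how precision can be traded for
efficiency.

For smooth activations like sigmoid or GELU these two questions coincide. A differentiable function whose graph is
recognised in binary is affine~\cite{BHK}, so some error has to be allowed, and what matters is its price in states.
One must also ask whether that price is an artefact of binary notation. The construction in~\cite{SABL} rests on
addition being recognised by a small automaton, and many other encodings have this property.

We answer both questions for DNN with one output and rational weights whose activations are analytic and have
asymptotes of rational slope. The network is fixed, its inputs range over the unit cube, and the error tends to
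zero. The exponents depend only on the maximal rank $r$ of the Hessian of the network, which we assume to be
positive. In binary, error $\eps$ takes
\[
  \Theta\bigl(\eps^{-r(r+1)/(2r+1)}\bigr)
\]
states (Thm.~\ref{thm:binary}). For a single sigmoid this is $\Theta(\eps^{-2/3})$. The upper bound is attained by a
deterministic weak automaton that over-approximates the network. The lower bound holds for all nondeterministic
B\"uchi automata.

Our main result removes the assumption on the encoding. Let $n$-bit numbers be encoded by words of some common
length, in any way and possibly redundantly, with the same encoding on all tracks. We only require that the alphabet
and a nondeterministic automaton for exact addition have size polynomial in $n$. Then every nondeterministic
automaton that computes the network up to two units in the last place has at least
\[
  2^{(r+1)n/3-o(n)}
\]
states (Thm.~\ref{thm:lower}). This exponent is attained, for all these networks at once, by an encoding that
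writes the middle third of the binary digits first (Thm.~\ref{thm:swap}). It is smaller than the binary exponent
whenever $r\ge 2$. The results also apply to fixed-point multiplication, for which the exponent is $6/5$ in binary
and $1$ in the best encoding. Finally, we prove a trade-off for larger adders: over alphabets of size $2^{o(n)}$, no
encoding admits automata with $2^{o(n)}$ states both for addition and for a non-affine network of this kind
(Thm.~\ref{thm:tradeoff}).

Sect.~\ref{sec:prelim} fixes the definitions. In Sect.~\ref{sec:rank} we show that a network of rank $r$ depends
non-linearly on only $r$ rational linear forms, which is why our upper and lower bounds meet.
Sect.~\ref{sec:binary} treats binary expansions and Sect.~\ref{sec:formats} arbitrary encodings.
Sect.~\ref{sec:outlook} discusses what remains open. The technical lemmas of Sect.~\ref{sec:formats} are proved in
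App.~\ref{sec:proofs}.

\paragraph*{Related work.}
The translation in~\cite{SABL} is related to the automata-based decision procedure for linear
arithmetic~\cite{BJW}; see also~\cite{Bollig}. That finite automata cannot compute smooth non-affine functions
exactly in positional notation was shown, under various hypotheses, by Muller~\cite{Muller},
Kone\v{c}n\'y~\cite{Konecny}, Hieronymi and Walsberg~\cite{HW} and Block Gorman et al.~\cite{BHK}. Abu Zaid, Gr\"adel
and Kaiser~\cite{AGK} proved that no encoding of the reals by infinite words makes both addition and multiplication
recognisable. These results do not give the cost of approximation. Lemma~\ref{lem:cuts}.\ref{it:diff} below is a
finite analogue of a counting argument used in~\cite{AGK}. The idea of applying a Freiman-type theorem to an
automatic encoding of addition is due to Tsankov~\cite{Tsankov}. We use the quantitative theorem of
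Sanders~\cite{Sanders}.

Quantitative bounds are known for ordered binary decision diagrams. For the middle bit of $n$-bit multiplication,
Bryant~\cite{Bryant} proved an exponential lower bound, Woelfel~\cite{Woelfel} a lower bound of order $2^{n/2}$, and
Amano and Maruoka~\cite{AM} an upper bound of order $2^{6n/5}$. Nagayama and Sasao~\cite{NS} study decision diagrams
for elementary functions. That work concerns prescribed output bits and orderings of binary digits, whereas we allow
any rounding within the error bound and general encodings.

Our upper bounds build on two known ideas. One is to balance storing the digits read against storing the
coefficients of the remaining computation, as in~\cite{AM}. The other is the bipartite table method of Das Sarma and
Matula~\cite{DM}, which cuts the argument of a function of one variable into thirds and obtains tables with about
$2^{2n/3}$ entries. We are not aware of earlier matching lower bounds for approximation by automata.

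\section{Preliminaries}
\label{sec:prelim}

We write $|x|$ for the maximum norm of a vector and $[M]$ for $\{0,\ldots,M-1\}$. Logarithms are to base $2$. For
sets, $S+T=\{a+b\mid a\in S,b\in T\}$, and $S-T$ is defined likewise. Constants in $O$, $\Omega$ and $\Theta$ may
depend on the function being approximated, and on nothing else. The \emph{size} $|\A|$ of an automaton is its
number of states.

\subsubsection*{Smooth Neural Networks.}
A \emph{node} computes $\varphi(\sum_i w_ix_i+b)$ with weights $w_i\in\Q$, a bias $b$ and an activation $\varphi$. A
DNN is a sequence of layers of nodes, each reading the outputs of the previous layer. We call $\varphi\colon\R\to\R$
\emph{admissible} if it is real analytic and there are $a_\pm\in\Q$ and $b_\pm\in\R$ with
$\varphi(t)-a_\pm t-b_\pm\to0$ as $t\to\pm\infty$. The identity, sigmoid, tanh, arctan, softplus, SiLU and GELU are
admissible.

A \emph{smooth DNN} $N\colon\R^d\to\R$ is a DNN with one output in which all activations are admissible. We study it
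on $[0,1]^d$ and assume $N([0,1]^d)\subseteq[0,1]$. Other rational boxes reduce to this case by adding affine layers.
The \emph{rank} of $N$ is the maximal rank of its Hessian on $\R^d$. It is $0$ iff $N$ is affine.

\subsubsection*{Automata over Binary Expansions.}
An infinite word over $\{0,1\}^{d+1}$ encodes a point $(x,y)\in[0,1]^d\times[0,1]$, with one binary expansion on each
track. For a nondeterministic B\"uchi automaton (NBA) $\A$, let $R(\A)$ be the set of points encoded by accepted
words. We say that $\A$ \emph{$\eps$-approximates} $f\colon[0,1]^d\to[0,1]$ if $|y-f(x)|\le\eps$ for all
$(x,y)\in R(\A)$, and every $x\in[0,1]^d$ occurs in some such pair. It is an \emph{$\eps$-abstraction} of $f$ if, in
addition, it accepts every encoding of every point $(x,f(x))$.

A \emph{safety automaton} is an NBA in which all states are accepting, so that it rejects only by lacking a
transition. Safety automata belong to the class of weak automata used in~\cite{SABL}.

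\subsubsection*{Reducible and Curved Functions.}
Let $r\ge1$ and $f\colon[0,1]^d\to[0,1]$. We call $f$ \emph{$r$-reducible} if
\[
  f(x)=g(Wx)+\ell\cdot x\qquad\text{with } W\in\Z^{r\times d},\ \ell\in\Q^d,\ g\in C^2(\R^r).
\]
In this case we use the linear map $\psi(x,y)=(Wx,\,y-\ell\cdot x)$. It sends integer vectors into
$\Z^r\times\frac1{q_0}\Z$, where $q_0$ is a common denominator of $\ell$.

We call $f$ \emph{$r$-curved} if it is $C^3$ near an interior point at which some principal $r\times r$ submatrix
$H^*$ of its Hessian is invertible. In lower bounds we \emph{freeze} the other $d-r$ inputs at values close to that
point. We then regard $f$ as a function of $r$ variables, with Hessian $H(x)$. Let $Q_i\subseteq(0,1)^r$, for
$i=1,2,3$, be the cube of radius $i\eta$ around the point. We fix $\eta>0$ so small that
$|H(x)v-H^*v|\le\frac12|H^*v|$ for all $x\in Q_3$ and all $v$, uniformly in the frozen values. For a scaling factor
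$h$ put $G(u)=h\,f(u/h)$. Integrating the Hessian along segments gives the following.
\begin{description}
\item[(C1)] If $0<|a|\le\eta h$, then some partial derivative of $u\mapsto G(u+a)-G(u)$ has constant sign and
absolute value $\Theta(|a|/h)$ throughout $hQ_1$.
\item[(C2)] $|\nabla f(x)-\nabla f(x')|=\Theta(|x-x'|)$ for $x,x'\in Q_3$.
\end{description}
For (C1), take a coordinate in which $|H^*a|$ is attained.

\section{The Rank of a Smooth DNN}
\label{sec:rank}

Our upper bounds hold for reducible functions and our lower bounds for curved ones. For general functions these
notions do not match. A function with an everywhere singular Hessian need not reduce to fewer linear forms, even if
it is a polynomial~\cite{GN}, and if it does, the forms need not be rational. For networks neither problem arises,
because along any line each activation is eventually evaluated near a fixed point or near an asymptote.

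\begin{theorem}
\label{thm:rank}
A smooth DNN $N$ of rank $r\ge1$ is $r$-reducible, $r$-curved and $1$-curved.
\end{theorem}

\begin{proof}
Since $N$ is analytic, its Hessian has rank $r$ on a dense open set $U$. A symmetric matrix of rank $r$ has an
invertible principal $r\times r$ submatrix, so $N$ is $r$-curved. If $N$ were not $1$-curved, it would be affine in
each variable and hence a polynomial. But $N$ grows at most linearly, so it would be affine.

Let $V$ be the real span of those $v\in\Q^d$ for which the directional derivative $\partial_vN$ is a rational
constant. It lies in the kernel of every Hessian of $N$, so $\dim V\le d-r$. It suffices to prove equality. Indeed,
we can then choose $W\in\Z^{r\times d}$ with kernel $V$, and $\ell\in\Q^d$ with $\ell\cdot v=\partial_vN$ on $V$. The
function $N(x)-\ell\cdot x$ is then an analytic function of $Wx$.

Suppose that $\dim V<d-r$. For each $x\in U$ choose $v(x)\notin V$ in the kernel of the Hessian at $x$. We recall a
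classical fact, cf.~\cite{HN}. Near $x$, the map $\nabla N$ is a submersion onto an $r$-dimensional manifold $Z$. The
tangent space of a fibre at a point $x'$ is the kernel of the Hessian. As the Hessian is symmetric, this is the
orthogonal complement of the tangent space of $Z$ at $\nabla N(x')$, so it is constant along the fibre. Hence the
fibres are locally affine subspaces. It follows that $t\mapsto N(x+tv(x))$ is affine for small $t$, and by
analyticity for all $t$.

A \emph{pattern} $\pi$ labels each node by $+$, $-$ or $0$. Let $N_\pi$ result from $N$ by replacing the activation
of each node labelled $\pm$ by its asymptote $a_\pm t+b_\pm$. Layer by layer, we assign to each node two rational
linear forms in $v\in\R^d$. Its \emph{in-slope} is the weighted sum of the out-slopes of its predecessors, where the
$i$-th input has out-slope $v_i$. Its \emph{out-slope} is $a_\pm$ times its in-slope if it is labelled $\pm$, and $0$
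otherwise. Let $\lambda_\pi$ be the out-slope of the output node. Let $V_\pi$ be the rational subspace on which the
in-slopes of all nodes labelled $0$ vanish. By induction on the layers,
\begin{equation}
\label{eq:pattern}
  N_\pi(x+tv)=N_\pi(x)+t\lambda_\pi(v)\qquad\text{for all } x\in\R^d,\ t\in\R,\ v\in V_\pi .
\end{equation}

Every $v$ determines a pattern $\pi$ with $v\in V_\pi$: label the nodes, layer by layer, with the sign of their
in-slope at $v$. For this pattern, $N(x+tv)-N_\pi(x+tv)\to0$ as $t\to+\infty$. This follows by another induction,
using the asymptotes at nodes labelled $\pm$ and continuity at nodes labelled $0$. For $v=v(x)$ the difference is
affine in $t$, so $N(x)=N_\pi(x)$.

There are finitely many patterns, and the zero set of a non-zero analytic function has measure zero. So for some
$x\in U$, the pattern $\pi$ of $v(x)$ satisfies $N=N_\pi$ everywhere. Then \eqref{eq:pattern} gives
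$V_\pi\subseteq V$, which contradicts $v(x)\notin V$. \qed
\end{proof}

\section{Translating Smooth DNN into B\"uchi Automata}
\label{sec:binary}

The automaton for the upper bound first remembers where it is on the graph. At a suitable moment it forgets this and
keeps only a rounded tangent plane.

\begin{lemma}
\label{lem:upper}
For $0<\eps<1$, every $r$-reducible $f$ has an $\eps$-abstraction which is a deterministic safety automaton of size
$O(\eps^{-r(r+1)/(2r+1)})$.
\end{lemma}

\begin{proof}
Consider a word encoding $(x,y)$, and let $e=y-f(x)$. After $i$ letters we have $(x,y)=2^{-i}(p+t)$, where $p$ is the
integer vector read so far and $t\in[0,1]^{d+1}$ is encoded by the rest. Write $\psi(p)=(k,l)$ and
$\psi(t)=(\kappa,\lambda)$. Then $\kappa,\lambda=O(1)$, and Taylor's theorem gives
\begin{equation}
\label{eq:taylor}
  2^ie=b+\lambda-\gamma\cdot\kappa+O(2^{-i}),\quad\text{where } b=l-2^ig(k/2^i),\ \gamma=\nabla g(k/2^i).
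\end{equation}

Let $n$ be an integer to be chosen, $j=\lceil n(r+1)/(2r+1)\rceil$ and $\delta_i=2^{(i+j)/2-n}$. For $i<j$ the state
after $i$ letters is $(i,k,l)$, which can be updated by linearity of $\psi$. For $j\le i\le n$ it is a triple
$(i,b,\gamma)$ in which $b$ and the entries of $\gamma$ are multiples of $\delta_i$. For $i=j$ these are obtained by
rounding the values in \eqref{eq:taylor}. On a further letter $c$ with $\psi(c)=(\kappa_0,\lambda_0)$, we replace $b$
by $2b+\lambda_0-\gamma\cdot\kappa_0$, and round $b$ and $\gamma$ to multiples of $\delta_{i+1}$. States with $i=n$
loop on all letters.

The quantity $2^{-i}(b+\lambda-\gamma\cdot\kappa)$ changes only through rounding. Since $2j\ge n$, we get for
$j\le i\le n$
\begin{equation}
\label{eq:inv}
  \bigl|e-2^{-i}(b+\lambda-\gamma\cdot\kappa)\bigr|
  =O\Bigl(2^{-2j}+\sum_{i'=j}^{i}2^{-i'}\delta_{i'}\Bigr)=O(2^{-n}).
\end{equation}
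Also $\gamma=O(1)$ throughout, because $\sum_{i=j}^n\delta_i=O(1)$.

Now delete every state that is not visited by some word with $e=0$. All encodings of points of the graph are still
accepted. By \eqref{eq:taylor} and \eqref{eq:inv}, all remaining states have $b=O(1)$. So \eqref{eq:inv} for $i=n$
shows that accepted words have $e=O(2^{-n})$, and we obtain an $\eps$-abstraction for some $n=\log(1/\eps)+O(1)$.

For $i<j$ there are $O(2^{ir})$ values of $k$, and $O(1)$ values of $l$ for each. For $i\ge j$ there are
$O(\delta_i^{-(r+1)})$ states. Both sums are geometric, so the size is
$O(2^{jr}+2^{(n-j)(r+1)})=O(2^{nr(r+1)/(2r+1)})$. \qed
\end{proof}

A nondeterministic automaton may guess information about the digits still to come. It can then merge prefixes with
quite different tangent planes. The next proof shows that it pays for this with a proportional number of guesses.

\begin{lemma}
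\label{lem:lower}
If $f$ is $r$-curved, then every NBA that $\eps$-approximates $f$ has size $\Omega(\eps^{-r(r+1)/(2r+1)})$.
\end{lemma}

\begin{proof}
Let $\eps$ be small. Freeze the other inputs at irrational values, and consider only words that carry the unique
expansions of these values. Let $h$ be the least power of two with $h\ge\eps^{-(r+1)/(2r+1)}$, and let
$\delta=\eps h$. Then $1/h\le\delta\le\eta$ and $\delta^{r+1}h^r=\Theta(1)$. We show that $\Omega(h^r)$ states are
needed after $\log h$ letters.

For $u\in hQ_1$, count the $a\in\Z^r$ with
\begin{equation}
\label{eq:collision}
  |a|\le\delta h\quad\text{and}\quad\dist\bigl(G(u+a)-G(u),\Z\bigr)\le2\delta .
\end{equation}
Fix $a\ne0$, and move $u$ along a line in the coordinate direction given by (C1). Then $G(u+a)-G(u)$ passes $O(|a|)$
integers, and it stays within $2\delta$ of each on a segment of length $O(\delta h/|a|)$. So $a$ is counted on a
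fraction $O(\delta)$ of $hQ_1$. The mean count is therefore $1+O((\delta h)^r\delta)=O(1)$. Hence there is a constant
$C$ such that the count is at most $C$ on half of $hQ_1$. Call these points \emph{good}.

For a state $q$, let $S$ be the set of $k\in\Z^r\cap hQ_2$ such that $q$ is reachable by a prefix of length $\log h$
whose $r$ input tracks spell $k$. Let $T$ be the closure of the set of $t\in[0,1]^r$ such that some suffix with inputs
$t$ is accepted from $q$. As $q$ varies, the sets $S+T$ cover $hQ_1$. It suffices to show that the good points in each
have volume $O(1)$.

Choose one such prefix for each $k$, with output $l(k)\in\Z$, and one such suffix for each $t$, with output $s(t)$.
Every combination is accepted, so $|G(k+t)-l(k)-s(t)|\le\delta$. Subtracting these inequalities and passing to the
closure, we get for all $k,k'\in S$ and $t,t'\in T$
\begin{gather}
\label{eq:offset}
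  \dist\bigl(G(k'+t)-G(k+t),\Z\bigr)\le2\delta,\\
\label{eq:polar}
  \bigl(\nabla f(k/h)-\nabla f(k'/h)\bigr)\cdot(t-t')=O(\delta).
\end{gather}
For \eqref{eq:polar} we used $G(k+t)-G(k+t')=\nabla f(k/h)\cdot(t-t')+O(1/h)$.

Suppose that $S$ meets $m$ cells of a grid of side length $\delta h$. By \eqref{eq:offset}, for fixed $t\in T$ each
cell contains at most $C$ points $k\in S$ for which $k+t$ is good. So the good points in $S+T$ have volume at most
$Cm\,\vol(T)$.

We may assume $m>0$ and $\vol(T)>0$. Choose $t_0,\ldots,t_r\in T$ maximising
$\Delta=|\det(t_1-t_0,\ldots,t_r-t_0)|$. By Cramer's rule every $t\in T$ equals $t_0+\sum_i\mu_i(t_i-t_0)$ with
$|\mu_i|\le1$, so $\vol(T)\le2^r\Delta$. Next, choose $\Omega(m)$ points $k\in S$ at pairwise distance at least
$\delta h$, and let $k_0$ be one of them. By (C2), the vectors $(\nabla f(k/h)-\nabla f(k_0/h))/\delta$ are centres
of disjoint balls of constant radius. By \eqref{eq:polar}, these balls lie in a parallelepiped
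$\{v\mid |v\cdot(t_i-t_0)|\le C'\text{ for all } i\}$, which has volume $O(1/\Delta)$. Hence $m=O(1/\Delta)$ and
$m\,\vol(T)=O(1)$. \qed
\end{proof}

Together with Thm.~\ref{thm:rank}, the two lemmas give the answer for binary expansions.

\begin{theorem}
\label{thm:binary}
Let $N$ be a smooth DNN of rank $r\ge1$. As $\eps\to0$, the least size of an NBA that $\eps$-approximates $N$ is
$\Theta(\eps^{-r(r+1)/(2r+1)})$. The same holds for the least size of a deterministic safety automaton that is an
$\eps$-abstraction of $N$.
\end{theorem}

An $\eps$-abstraction can replace the exact automaton in a reachability check. If its intersection with a
specification of bad input-output pairs is empty, then $N$ is safe. Otherwise there is a bad pair whose output is
within $\eps$ of the true one.

\section{Changing the Encoding}
\label{sec:formats}

We now fix a precision $n\ge2$, put $M=2^n$, and let the encoding depend on $n$. A \emph{format} consists of an
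alphabet $\Gamma$, a length $L$, a set of \emph{codes} in $\Gamma^L$, and a map $\val$ from the codes onto $[M]$. A
number may have many codes, and $L$ is not restricted. We consider nondeterministic finite automata (NFA) on words of
length $L$ only.

An \emph{adder} is an NFA over $\Gamma^3$ that accepts exactly the triples of codes whose values satisfy $x+y=z$. The
format has \emph{cost at most $K$}, where $K\ge2$, if $|\Gamma|\le K$ and there is an adder of size at most $K$. For
example, positional notation in a fixed base has cost $n^{O(1)}$, in either direction and with or without signed
digits.

An NFA $\A$ over $\Gamma^{d+1}$ \emph{implements} $f\colon[0,1]^d\to[0,1]$ if it accepts only tuples of codes, the set
$R(\A)\subseteq[M]^{d+1}$ of their values satisfies
\[
  |z-Mf(x/M)|\le2\qquad\text{for all }(x,z)\in R(\A),
\]
and every $x\in[M]^d$ occurs in $R(\A)$.

\subsection{Improving on Binary}

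In ordinary binary, an implementation of a smooth DNN becomes an NBA with error $O(2^{-n})$ once we add a position
counter and ignore all later digits. By Thm.~\ref{thm:binary}, its size is $\Omega(2^{nr(r+1)/(2r+1)}/n)$. For
$r\ge2$ the following format does exponentially better.

Let $m=\lfloor n/3\rfloor$ and write $x=2^{2m}x_2+2^mx_1+x_0$ with $x_0,x_1\in[2^m]$. The \emph{swapped format} lists
the $m$ binary digits of $x_1$, then the $n-2m$ digits of $x_2$, then the $m$ digits of $x_0$. Each block starts with
its most significant digit. The cost is $O(n)$, since an adder can count positions and guess the carries between
blocks.

\begin{theorem}
\label{thm:swap}
In the swapped format, every $r$-reducible $f$ is implemented by an NFA of size $O(n\,2^{(r+1)n/3})$.
\end{theorem}

\begin{proof}
Let $n$ be large. Let $(k_i,l_i)$ be the image under $\psi$ of the block $(x_i,z_i)$, and let
$(k',l')=2^{2m}(k_2,l_2)+2^m(k_1,l_1)$. Fix a small constant $c$ such that $1/c$ is a multiple of $q_0$. Let $b$ be
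$l'-Mg(k'/M)$ rounded to $c\Z$, and let $\gamma$ be $\nabla g(k'/M)$ rounded to $c2^{-m}\Z^r$. By Taylor's theorem,
\[
  z-Mf(x/M)=b+l_0-\gamma\cdot k_0+O(c+2^{2m-n}),
\]
and we may assume that the error term is at most $1/2$. So an NFA that checks $|b+l_0-\gamma\cdot k_0|\le3/2$
implements $f$.

Our NFA counts positions and works in three stages. We keep only states that lie on accepting runs, and show that
there are $O(2^{(r+1)m})$ of them for each position.

In the first stage it computes $(k_1,l_1)$ digit by digit. This takes $O(2^{(r+1)m})$ values. With the last digit it
guesses $(k_2,l_2)$, computes $b$ and $\gamma$, and forgets $(k_1,l_1)$.

In the second stage it stores $(k_2,l_2,b,\gamma)$ and verifies the guess digit by digit. There are $O(2^{rm})$ values
of $k_2$. Each determines $Wx/M$ and $k'/M$ up to $O(2^{-m})$. This leaves $O(1)$ values for $\gamma$ and, on accepting
runs, for $l_2$. On such runs $b=O(2^m)$. With $i$ digits of the block to go, the image under $\psi$ of the digits
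read is $2^{-i}(k_2,l_2)+O(1)$, so the verification costs a constant factor.

In the third stage it stores $\gamma$ and the sum of $b$ and the contributions to $l_0-\gamma\cdot k_0$ of the digits
read. With $i$ digits to go, this sum lies in $c2^{i-m}\Z$, and on accepting runs it is $O(2^i)$. So it takes $O(2^m)$
values, while $\gamma$ takes $O(2^{rm})$ values. \qed
\end{proof}

\subsection{A Lower Bound for All Formats}

Fix an $r$-curved function $f$, a format of cost at most $K$, and an NFA $\A$ that implements $f$. We may assume that
$n$ is large. We write $\tO(t)$ for $t\cdot(\log Kn)^{O(1)}$. Freeze the other inputs at suitable integers, let
$R\subseteq[M]^{r+1}$ be the resulting section of $R(\A)$, and let $G(x)=Mf(x/M)$.

The proof of Lemma~\ref{lem:lower} used that a number is the sum of a part given by its prefix and a part given by
its suffix. A general format has no digits, so we have to recover such a decomposition from the adder. A \emph{cut}
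$t\in\{0,\ldots,L\}$ splits each code into a prefix $p\in\Gamma^t$ and a suffix $s\in\Gamma^{L-t}$. The \emph{column}
$X_s$ is the set of values of codes with suffix $s$. The \emph{row} $Y_p$ is the set of values of codes with prefix
$p$.

\begin{lemma}
\label{lem:cuts}
The following hold at every cut.
\begin{enumerate}
\item\label{it:diff} For columns $X,X'$, the set $X-X'$ is covered by $2K$ sets of the form $\pm X''$ with $X''$ a
column. The same holds for rows.
\item\label{it:reps} For a column $X$ and a row $Y$, every $z\in[M]$ has at most $K$ representations of each of the
forms $a+b$, $a-b$, $b-a$ with $a\in X$ and $b\in Y$.
\item\label{it:sums} $R$ is a union of $(Kn)^{O(1)}|\A|$ sets $S+T$, where $S$ lies in a product of $r+1$ columns and
$T$ in a product of $r+1$ rows.
\end{enumerate}
\end{lemma}

For integers $0\le u\le n$, let $2^{\alpha(u)}$ be the largest number of elements that a column has among $2^u$
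consecutive integers. Define $\beta(u)$ in the same way for rows. The next lemma selects the cut, and it is the source
of the exponent.

\begin{lemma}
\label{lem:choice}
There is a cut at which, whenever $u+w\le n$,
\[
  (r+1)\bigl(\alpha(u)+\beta(w)\bigr)-u-w\le\tfrac{2r-1}{3}\,n+O(\log K).
\]
\end{lemma}

The \emph{scale} of a non-zero integer or integer vector $a$ is $\lfloor\log|a|\rfloor$. The next lemma says that
prefixes behave as if they held the binary digits in a few blocks of positions.

\begin{lemma}
\label{lem:blocks}
At every cut there are sets $D\subseteq\Z$, with $0\in D$, and $E\subseteq[n]$ such that
\begin{enumerate}
\item every column splits into $2^{\tO(1)}$ parts $X'$ with $X'-X'\subseteq D$,
\item every $a\in D-D$ with $0<|a|<M$ has its scale in $E$,
\item $E$ is a union of $\tO(1)$ intervals, and
\item $|E\cap[u]|\le\alpha(u)+\tO(1)$ for all $u\le n$.
\end{enumerate}
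\end{lemma}

Curvature enters twice. First, it rules out most scales as distances between points of the graph that differ only in
their prefixes. Let $B=\Z^r\cap MQ_1$. Call $(a,c)\in\Z^r\times\Z$ a \emph{chord at} $x\in B$ if $0<|a|\le\eta M$ and
$|G(x+a)-G(x)-c|\le4$. Counting along lines with (C1), we see that for fixed $a$ with $0<|a|\le\eta M$ and any interval
$I$ of length $\lambda\ge1$,
\begin{equation}
\label{eq:fraction}
  \bigl|\{x\in B\mid G(x+a)-G(x)\in I\}\bigr|=O\bigl(|B|\,\lambda/|a|\bigr).
\end{equation}

\begin{lemma}
\label{lem:scales}
With $D$ as in Lemma~\ref{lem:blocks}, there is a union $\Lambda\subseteq[n]$ of $\tO(1)$ intervals such that
\begin{enumerate}
\item $r\,|\Lambda\cap[u]|\le\max_{u'\le u}\bigl((r+1)\alpha(u')-u'\bigr)+\tO(1)$ for all $u\le n$, and
\item for at least three quarters of all $x\in B$, every chord $(a,c)\in D^{r+1}$ at $x$ has the scale of $a$ in
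$\Lambda$.
\end{enumerate}
\end{lemma}

By symmetry, Lemmas~\ref{lem:blocks} and~\ref{lem:scales} also hold for rows and $\beta$. We call the resulting sets
$D'$ and $\Lambda'$.

Second, curvature prevents the prefixes and the suffixes of one state from both varying widely. The following lemma
takes the place of the volume estimate in Lemma~\ref{lem:lower}.

\begin{lemma}
\label{lem:mixed}
Let $S_0,T_0\subseteq\Z^r$ be non-empty with $S_0+T_0\subseteq MQ_3$. Suppose that the non-zero differences within
$S_0$ have scales in $\Lambda$, that those within $T_0$ have scales in $\Lambda'$, and that
\begin{equation}
\label{eq:mixed}
  |G(a+b)-G(a'+b)-G(a+b')+G(a'+b')|\le8
\end{equation}
for all $a,a'\in S_0$ and $b,b'\in T_0$. Then
\[
  \log(|S_0||T_0|)\le r\max_{u+w\le n}\bigl(|\Lambda\cap[u]|+|\Lambda'\cap[w]|\bigr)+\tO(\sqrt n).
\]
\end{lemma}

\begin{theorem}
\label{thm:lower}
Let $f$ be $r$-curved. In every format of cost at most $K$, every NFA $\A$ that implements $f$ satisfies
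\[
  \log|\A|\ge\tfrac{r+1}{3}\,n-\sqrt n\,(\log Kn)^{O(1)}.
\]
\end{theorem}

\begin{proof}
Take the cut from Lemma~\ref{lem:choice}. Call $x\in B$ \emph{good} if it has the property in part~2 of
Lemma~\ref{lem:scales} both for $D,\Lambda$ and for $D',\Lambda'$. At least half of $B$ is good, which is
$\Omega(M^r)$ points.

Write $R$ as in Lemma~\ref{lem:cuts}.\ref{it:sums}, and split the sets $S$ and $T$ using Lemma~\ref{lem:blocks}. Then
$R$ is a union of $2^{\tO(1)}|\A|$ sets $S+T$ with $S-S\subseteq D^{r+1}$ and $T-T\subseteq(D')^{r+1}$. Let $\bar S$ and
$\bar T$ be the projections of $S$ and $T$ to the $r$ inputs. At the price of a constant factor, we may assume that
both have diameter at most $\eta M$. The sets $\bar S+\bar T$ cover $B$.

Consider one of them that contains a good point. It lies in $MQ_3$. Let $S_0$ be the set of $a\in\bar S$ such that
$a+b$ is good for some $b\in\bar T$, and define $T_0$ symmetrically. Then $\bar S+\bar T$ contains at most
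$|S_0||T_0|$ good points. For all $(a,c)\in S$ and $(b,e)\in T$ we have
\[
  |G(a+b)-c-e|\le2 .
\]
This implies \eqref{eq:mixed}. It also implies that, if $(a,c),(a',c')\in S$ with $a\ne a'$ and $a+b$ is good, then
$(a'-a,c'-c)\in D^{r+1}$ is a chord at $a+b$. So the non-zero differences within $S_0$ have scales in $\Lambda$.
Likewise those within $T_0$ have scales in $\Lambda'$.

Lemmas~\ref{lem:mixed}, \ref{lem:scales} and~\ref{lem:choice}, in this order, now give
$\log(|S_0||T_0|)\le\frac{2r-1}{3}n+\tO(\sqrt n)$. Since $\Omega(2^{rn})$ good points have to be covered and
$r-\frac{2r-1}{3}=\frac{r+1}{3}$, the claim follows. \qed
\end{proof}

Thms.~\ref{thm:rank}, \ref{thm:swap} and~\ref{thm:lower} determine the best exponent that an encoding of polynomial
cost can achieve.

\begin{corollary}
\label{cor:formats}
Let $N$ be a smooth DNN of rank $r\ge1$, and fix $c>1$. As $n\to\infty$, the least size of an NFA that implements $N$
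in some format of cost at most $n^c$ is $2^{(r+1)n/3\pm o(n)}$.
\end{corollary}

The function $x_1x_2$ is $2$-reducible and $2$-curved. Hence multiplication takes $\Theta(\eps^{-6/5})$ states over
binary expansions, and $2^{n\pm o(n)}$ states in the best format of polynomial cost.

For $r=1$ we can do without Lemma~\ref{lem:blocks}. This gives a bound that remains meaningful for formats of
exponential cost. By Thm.~\ref{thm:rank} it applies to every non-affine smooth DNN.

\begin{theorem}
\label{thm:tradeoff}
Let $f$ be $1$-curved. In every format of cost at most $K$, every NFA that implements $f$ has size at least
$2^{2n/3}/(Kn)^{O(1)}$.
\end{theorem}

\begin{proof}
Take $r=1$ and the cut from Lemma~\ref{lem:choice}. The first paragraph of the proof of Lemma~\ref{lem:blocks} gives a
set $Z$ such that every column is covered by $2K$ translates of $Z$, and $Z-Z$ is covered by $K^{O(1)}$ translates of
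columns and their negatives. This time put $D=Z-Z$. It has at most $K^{O(1)}2^{\alpha(\sigma)}$ elements of absolute
value $O(2^\sigma)$.

By \eqref{eq:fraction}, the mean number, over $x\in B$, of chords $(a,c)\in D^2$ at $x$ with $a$ of scale $\sigma$ is
at most $K^{O(1)}2^{2\alpha(\sigma)-\sigma}$. The same holds for rows and $\beta$. Call $x$ good if none of these $2n$
counts exceeds $4n$ times its mean. At least half of $B$ is good.

As in the previous proof, the good points are covered by $(Kn)^{O(1)}|\A|$ sets $S_0+T_0$ that satisfy
\eqref{eq:mixed}. Let $u$ and $w$ be the scales of the diameters of $S_0$ and $T_0$, taken to be $0$ for a singleton.
As $G''$ has constant sign and absolute value $\Theta(1/M)$ on $MQ_3$, \eqref{eq:mixed} gives $u+w\le n+O(1)$. Counting
chords at one good point of $S_0+T_0$ gives
\[
  |S_0||T_0|\le(Kn)^{O(1)}\max_{\sigma\le u,\ \tau\le w}2^{2\alpha(\sigma)-\sigma+2\beta(\tau)-\tau}.
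\]
Since $\alpha$ and $\beta$ grow by at most $1$ in each step, Lemma~\ref{lem:choice} bounds this by
$(Kn)^{O(1)}2^{n/3}$. There are $\Omega(2^n)$ good points, and the claim follows. \qed
\end{proof}

\section{Discussion and Outlook}
\label{sec:outlook}

For a fixed smooth DNN with one output, we determined how precision is traded for states. In binary, the exponent is
slightly below $r/2+1/4$, compared with $r$ for a table of values. The best encoding of polynomial cost lowers it to
$(r+1)/3$. So the choice of encoding matters, but no such encoding removes the linear growth of the exponent with the
rank. At high precision, a single automaton for a smooth network can only be small if the rank is low.

Several questions remain. Our constants depend on the network, and we have not bounded them in terms of its size. For
networks with several outputs, the lower bounds apply to each output by projection, but we do not know the exact
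exponent. The lower bounds are local, so they also apply to networks that mix ReLU with smooth activations wherever
these are curved. The upper bounds do not cover such networks.

Like~\cite{SABL}, we count states. Lemma~\ref{lem:upper} also bounds the number of transitions, since its automaton is
deterministic. The automaton of Thm.~\ref{thm:swap}, in contrast, makes one large guess and has many more transitions
than states. We do not know the best format for $r\ge2$ if transitions are counted or determinism is required.
Finally, our adders compute exact sums. Formats in which only modular addition is known to be cheap, such as residue
number systems, would need a separate argument.

\appendix
\section{Proofs}
\label{sec:proofs}

For a set $X$ of integers, $kX$ denotes the $k$-fold sumset. A \emph{progression of dimension $\rho$} is a set
$\{g_0+\sum_{i=1}^{\rho}l_ig_i\mid l_i\in\Z,\ 0\le l_i\le L_i\}$. We use three published results on finite non-empty sets
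$X,Y\subseteq\Z$, where $C\ge2$.
\begin{itemize}
\item \emph{Ruzsa's covering lemma}~\cite{TV}. If $|X+Y|\le C|Y|$, then $X$ is covered by at most $C$ translates of
$Y-Y$.
\item \emph{The Pl\"unnecke--Ruzsa inequality}~\cite{TV}. If $|X-X|\le C|X|$, then $|kX-lX|\le C^{k+l}|X|$.
\item \emph{Sanders' theorem}~\cite[Thm.~1.1]{Sanders}. If $|X-X|\le C|X|$, then $2X-2X$ contains a progression of
dimension $O(\log^6 2C)$ with at least $2^{-O(\log^7 2C)}|X|$ elements.
\end{itemize}

\subsubsection*{Lemma~\ref{lem:cuts}.}
If two accepting runs of an NFA are in the same state at the cut, then the prefix of the first word followed by the
suffix of the second is accepted. We call this \emph{splicing}.

\emph{Part 1.} Let $X=X_s$ and $X'=X_{s'}$. For each state $q$ of the adder from which some suffix $(v,s',s)$ is
accepted, fix one such $v$ and call it $v_q$. Let $z=x-x'\ge0$ with $x\in X$ and $x'\in X'$. The adder accepts codes of
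$(z,x',x)$ whose last two suffixes are $s'$ and $s$. Let $q$ be its state at the cut. Replacing the suffix of the first
code by $v_q$ preserves acceptance, so the new code also has value $z$. Thus $z\in X_{v_q}$. Negative differences are
handled by exchanging $X$ and $X'$. For rows, exchange prefixes and suffixes.

\emph{Part 2.} Let $X=X_s$ and $Y=Y_p$, and fix a code of $z$. Each of the three equations is an addition involving
$a$, $b$ and $z$. For each solution, take an accepting run in which $a$ is coded with suffix $s$ and $b$ with prefix
$p$. If the runs for $(a,b)$ and $(a',b')$ are in the same state at the cut, splicing shows that $(a,b')$ is a solution.
So $b=b'$ and $a=a'$.

\emph{Part 3.} We first show that $[M]$ is covered by $4Kn^2$ sets $X_s+Y_p$. Fix a code $p_xs_x$ for each $x\in[M]$.
For $x\le z<M$, let $q(x,z)$ be the state at the cut of some accepting run on the fixed codes of $(x,z-x,z)$. Say that
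$(x,y)$ \emph{serves} $z$ if $x,y\le z$ and $q(x,z)=q(z-y,z)$. In that case splicing gives
\[
  z=\val(p_xs_{z-y})+\val(p_{z-x}s_y)\in Y_{p_x}+X_{s_y}.
\]
By the Cauchy--Schwarz inequality, at least $(z+1)^2/K$ pairs serve $z$. So if $2^{j-1}\le z+1\le2^j$, a random pair
from $[2^j]^2$ serves $z$ with probability at least $1/(4K)$. Since $(1-\frac1{4K})^{4Kn}<1/M$, some $4Kn$ pairs serve
all such $z$. Taking $j=1,\ldots,n$ gives the cover.

Now take a set $X_s+Y_p$ of this cover and a state $q$ of the adder. Let $U$ be the set of prefixes $u$ such that the
adder can reach $q$ on $(p_u',p,u)$ for some $p_u'$. Let $V$ be the set of suffixes $v$ such that it accepts
$(s,s_v',v)$ from $q$ for some $s_v'$. Fix these witnesses. For all $u\in U$ and $v\in V$ we have
\[
  \val(uv)=a(u)+b(v),\quad\text{where } a(u)=\val(p_u's)\in X_s,\ b(v)=\val(ps_v')\in Y_p .
\]
The adder accepts all codes of a correct sum. So every code lies in one of these at most $4K^2n^2$ sets $UV$.

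Choose a state of $\A$ and, for each track $i$, one such pair $U_i,V_i$. Apply the maps $a$, track by track, to the
prefixes in $\prod_iU_i$ that reach the state, and call the result $S$. Apply the maps $b$ to the suffixes in
$\prod_iV_i$ that are accepted from the state, and call the result $T$. The union of all these sets $S+T$ is $R(\A)$.
By part~2, a frozen value can be written as $a+b$ in at most $K$ ways on its track. So the section of each $S+T$ is a
union of at most $K^{d-r}$ sets of the required form. \qed

\subsubsection*{Lemma~\ref{lem:choice}.}
Let $I$ and $I'$ consist of $2^u$ and $2^w$ consecutive integers. By Lemma~\ref{lem:cuts}.\ref{it:reps}, a column $X$
and a row $Y$ satisfy $|X\cap I|\,|Y\cap I'|\le K|I-I'|$. So at every cut
\begin{equation}
\label{eq:ab}
  \alpha(u)+\beta(w)\le\max(u,w)+\log 2K .
\end{equation}

Let $\Phi^+$ be the maximum of $(r+1)(\alpha(u)+\beta(w))-u-w$ over $u+w\le n$ with $u\ge w$, and let $\Phi^-$ be the
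maximum with $u\le w$. At the cut $0$ we have $\alpha=0$ and $\beta(w)=w$, so $\Phi^-=rn\ge\Phi^+$. At the cut $L$ the
roles are reversed. A column at the cut $t+1$ is a union of at most $K$ columns at the cut $t$, and every column at
$t$ occurs in such a union. For rows the same holds with $t$ and $t+1$ exchanged. So moving the cut by one position
changes $\Phi^\pm$ by $O(\log K)$, and at some cut $|\Phi^+-\Phi^-|=O(\log K)$. It remains to bound
$\min(\Phi^+,\Phi^-)$ there.

Let the two maxima be attained at $(u_1,w_1)$ and $(u_2,w_2)$. We use only \eqref{eq:ab}, which is symmetric in $\alpha$
and $\beta$, so we may assume $u_1\ge w_2$. We omit additive terms $O(\log K)$. Applying \eqref{eq:ab} to $(u_2,w_2)$
gives
\[
  \Phi^-\le rw_2-u_2 .
\]
Applying it to $(u_1,w_2)$ and $(u_2,w_1)$ gives
\[
  \Phi^++\Phi^-\le(r+1)\bigl(u_1+\max(u_2,w_1)\bigr)-u_1-w_1-u_2-w_2\le rn+ru_2-w_2 .
\]
For the last step use $u_1\le n$ if $w_1\le u_2$, and $u_1+w_1\le n$ otherwise. Adding the two bounds, we get
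$\Phi^++2\Phi^-\le rn+(r-1)(u_2+w_2)\le(2r-1)n$. \qed

\subsubsection*{Lemma~\ref{lem:blocks}.}
Let $X_0$ be a largest column and $Z=X_0-X_0$. By Lemma~\ref{lem:cuts}.\ref{it:diff}, every column $X$ satisfies
$|X-X_0|\le2K|X_0|$. So $X$ is covered by $2K$ translates of $Z$. For fixed $k$, the Pl\"unnecke--Ruzsa inequality gives
$|kZ+X_0|\le K^{O(1)}|X_0|$. So $kZ$ is covered by $K^{O(1)}$ translates of $Z$, and hence by $K^{O(1)}$ translates of
columns and their negatives.

By Sanders' theorem, $2Z$ contains a progression $P$ of dimension $\rho=\tO(1)$ with $|P|\ge2^{-\tO(1)}|X_0|$. Then
$|Z+P|\le|3Z|\le2^{\tO(1)}|P|$, so $Z$ is covered by $2^{\tO(1)}$ translates of $P-P$. Put
\[
  D=2(P-P),\qquad E=\bigl\{\sigma\in[n]\bigm| 2D\text{ meets }[2^{\sigma-2},2^{\sigma+1})\bigr\}.
\]
Parts 1 and 2 follow, since $D-D=2D$. The set $D$ has the form $\{\sum_il_ig_i\mid |l_i|\le2L_i\}$, so $kD$ is covered
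by $k^\rho$ translates of $D$. Also $D\subseteq8Z$.

\emph{Part 3.} Call $\sigma\in[n]\setminus E$ a \emph{gap} if $\sigma-1\in E$. For a gap $\sigma$, the set $2D$ contains
some $y_\sigma\in[2^{\sigma-3},2^{\sigma-2})$. Keep every second gap, so that any two kept gaps differ by at least $4$,
and let $J'$ be their number. Consider a non-trivial combination of the numbers $4y_\sigma$ for kept gaps, with
coefficients in $\{0,\pm1\}$. Let $\sigma$ be the largest gap that occurs. Its term has absolute value in
$[2^{\sigma-1},2^\sigma)$, and the other terms contribute less than $2^\sigma/15$. So the combination has absolute value
in $[2^{\sigma-2},2^{\sigma+1})$ and is not in $D-D$.

Hence the translates of $D$ by the $2^{J'}$ subset sums of the numbers $4y_\sigma$ are disjoint. They lie in $(8n+1)D$,
so $2^{J'}\le(8n+1)^\rho$. Thus $E$ consists of $J\le2J'+1=\tO(1)$ intervals.

\emph{Part 4.} For $\sigma\in E$ choose $z_\sigma\in2D\cap[2^{\sigma-2},2^{\sigma+1})$. Let $[\sigma_1,\sigma_2]$ be a
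maximal interval of $E\cap[u]$, with $k$ elements. From any $y\in[0,2^{\sigma_2+1})$ we can greedily subtract
$z_{\sigma_2},\ldots,z_{\sigma_1}$, each at most $16$ times, leaving a remainder in $[0,2^{\sigma_1+1})$. Do this for
all multiples $y$ of $2^{\sigma_1+2}$. The subtracted totals are at least $2^{k-2}$ numbers in $[0,2^{\sigma_2+1})$, at
pairwise distance more than $2^{\sigma_1+1}$.

Now add one such number for each maximal interval. The intervals below $[\sigma_1,\sigma_2]$ contribute less than
$2^{\sigma_1}$ together, so all these sums are distinct. This gives at least $2^{|E\cap[u]|-2J}$ elements of $32nD$ in
$[0,2^{u+1})$. But $32nD$ is covered by $(32n)^\rho K^{O(1)}=2^{\tO(1)}$ translates of columns and their negatives, and
each of these has at most $2^{\alpha(u)+1}$ elements in that range. \qed

\subsubsection*{Lemma~\ref{lem:scales}.}
Put $e(u)=|E\cap[u]|$, $F(u)=(r+1)e(u)-u$ and $F^*(u)=\max_{u'\le u}F(u')$. Let $\kappa=\lceil\log n\rceil+C$ for a large
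integer constant $C$, and define
\[
  \Lambda=\{\sigma\in E\mid F^*(\sigma)-F(\sigma)<\kappa\}.
\]

For $\sigma\in E$ we have $F(\sigma+1)=F(\sigma)+r$. So along an interval of $E$, the deficit $F^*-F$ drops by $r$ in
each step until it reaches $0$, and it stays there. Hence $\Lambda$ meets each of the $J$ intervals of $E$ in a final
segment. For all but the first $\kappa$ elements $\sigma$ of this segment, $F^*(\sigma+1)=F^*(\sigma)+r$. As $F^*$ is
non-decreasing and $F^*(0)=0$, we get $r|\Lambda\cap[u]|\le F^*(u)+rJ\kappa$. Part~1 now follows from part~4 of
Lemma~\ref{lem:blocks}.

For part~2, consider a subset of $D$ of diameter less than $2^{\sigma+1}$, where $\sigma<n$. It splits into two sets of
diameter less than $2^\sigma$. If $\sigma\notin E$, then its diameter is already less than $2^\sigma$. By induction, for
$\tau\le\sigma$, a subset of $D$ of diameter less than $2^\sigma$ splits into $2^{e(\sigma)-e(\tau)}$ sets of diameter
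less than $2^\tau$.

If $(a,c)\in D^{r+1}$ is a chord, then the scale $\sigma$ of $a$ lies in $E$, and $c=O(2^\sigma)$ because $G$ has
bounded gradient. Let $\sigma\in E\setminus\Lambda$, and choose $\tau\le\sigma$ with $F(\sigma)\le F(\tau)-\kappa$. The
pairs $(a,c)\in D^{r+1}$ with $a$ of scale $\sigma$ that are chords at some point of $B$ fall into
$O(2^{(r+1)(e(\sigma)-e(\tau))})$ classes of diameter less than $2^\tau$. Fix a member $(a_0,c_0)$ of a class. If any
member is a chord at $x$, then $G(x+a_0)-G(x)=c_0+O(2^\tau)$. By \eqref{eq:fraction}, this holds for a fraction
$O(2^{\tau-\sigma})$ of $B$.

Summing over the classes, the fraction of $x\in B$ that have such a chord of scale $\sigma$ is
$O(2^{F(\sigma)-F(\tau)})=O(2^{-\kappa})$. For large $C$ this is at most $1/(4n)$, and there are at most $n$ scales. \qed

\subsubsection*{Lemma~\ref{lem:mixed}.}
Let $m=\lceil\sqrt n\rceil$, and let $C$ be a large constant chosen below. For $j\ge0$ with $(j+C)m\le n$, \emph{window}
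$j$ is the set of scales in $[jm,(j+1)m)$. A \emph{$j$-frame of size $k$} is a sequence of points $a_0,\ldots,a_k$ such
that, for each $i\ge1$, we have $|a_i-a_0|<2^{(j+1)m}$ and $a_i$ has Euclidean distance at least $2^{jm}$ from the affine
hull of its predecessors. Let $k_j$ and $l_j$ be the largest sizes of $j$-frames in $S_0$ and in $T_0$. Both are at most
$r$.

\emph{Counting by frames.} Consider a subset of $S_0$ of diameter less than $2^{(j+1)m}$, and take a maximal $j$-frame
in it. The subset lies within distance $2^{jm}$ of an affine space of dimension at most $k_j$. So it splits into
$O(2^{k_jm})$ sets of diameter less than $2^{jm}$. If window $j$ does not meet $\Lambda$, no splitting is needed. The set
$S_0$ has diameter less than $M$, so the scales above the last window account for a factor $2^{O(m)}$. Going down
through the windows until only singletons remain, we get
\begin{equation}
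\label{eq:count}
  \log|S_0|\le m\sum_{\text{window } j\text{ meets }\Lambda}k_j+O(m+n/m),
\end{equation}
and likewise for $T_0$.

\emph{Large frames exclude each other.} We claim that
\begin{equation}
\label{eq:frames}
  k_j+l_{j'}\le r\qquad\text{whenever }(j+j')m\ge n+Cm .
\end{equation}
Suppose not, and take a $j$-frame $(a_i)$ in $S_0$ and a $j'$-frame $(b_i)$ in $T_0$ whose sizes add up to more than $r$.
Let $H=H((a_0+b_0)/M)$. For $v=a_i-a_0$ and $w=b_{i'}-b_0$, the mixed difference in \eqref{eq:mixed} equals
\[
  \frac1M\int_0^1\!\!\int_0^1 v^{\top}H\Bigl(\frac{a_0+b_0+sv+tw}{M}\Bigr)\,w\;ds\,dt .
\]
Since $f$ is $C^3$, it follows that
\begin{equation}
\label{eq:bilinear}
  |v^{\top}Hw|\le8M+O\bigl(|v|\,|w|\,(|v|+|w|)/M\bigr).
\end{equation}
The matrix $H$ is invertible, and the spans of the vectors $a_i-a_0$ and $b_i-b_0$ have dimensions adding up to more
than $r$. So there are Euclidean unit vectors $\hat v$ and $\hat w$ in these spans such that $\hat w$ is parallel to
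$H\hat v$. As $H$ is symmetric, $|\hat v^{\top}H\hat w|=\Omega(1)$.

By Cramer's rule, the coefficients of $\hat v$ in the basis $(a_i-a_0)$ have absolute value at most $2^{-jm+O(m)}$. The
same holds for $\hat w$ with $j'$. So \eqref{eq:bilinear} gives
\[
  |\hat v^{\top}H\hat w|\le2^{O(m)}\Bigl(M\,2^{-(j+j')m}+\frac{2^{jm}+2^{j'm}}{M}\Bigr)\le2^{O(m)-Cm},
\]
where the implied constants do not depend on $C$. For large $C$ this is a contradiction, which proves
\eqref{eq:frames}.

\emph{Conclusion.} For $i=1,\ldots,r$, let $u_i$ be the largest value $(j+1)m$ with $k_j\ge i$, and let $w_i$ be the
largest value $(j+1)m$ with $l_j\ge r+1-i$. Take $0$ if there is no such window. By \eqref{eq:frames},
$u_i+w_i\le n+O(m)$. Since $\Lambda$ consists of $\tO(1)$ intervals, the windows below $u_i$ that meet $\Lambda$ have
total length at most $|\Lambda\cap[u_i]|+\tO(m)$. The same holds for $\Lambda'$ and $w_i$. So \eqref{eq:count} gives
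\[
  \log(|S_0||T_0|)\le\sum_{i=1}^r\bigl(|\Lambda\cap[u_i]|+|\Lambda'\cap[w_i]|\bigr)+\tO(\sqrt n).
\]
Lowering $u_i$ and $w_i$ until $u_i+w_i\le n$ changes each summand by $O(m)$, and the lemma follows. \qed

\end{document}
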